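# A SHORT PROOF OF THE INDEX BOUND FOR ONE-POINT ITERATIONS USING LINEAR INFORMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Traub and Woźniakowski proved that no one-point stationary iteration without memory can solve a problem $S$ from linear information whose cardinality is below the index of $S$. They assume that $S$ is locally Lipschitz on an open set and that the information is locally Lipschitz in the current approximation.

We give a direct proof by solving $n$ equations in $n$ scalar unknowns, where $n$ is the cardinality. The proof needs neither the limiting diameter of information, nor Lipschitz curves in the kernels of the information, nor completeness of the solution space. With Brouwer's theorem in place of the contraction principle, it remains valid when both Lipschitz conditions are weakened to continuity.

## 1. INTRODUCTION

How many linear functionals must an iteration evaluate at each step in order to converge locally? Traub and Woźniakowski [78], cited below as TW, attach an *index* to each problem $S$. For one-point stationary iterations, and under the Lipschitz conditions recalled in Section 2, they show that at least $\operatorname{index}(S)$ functionals are needed. In particular, a problem of infinite index has no such iteration with finitely many functionals. This is the principal result announced in their abstract, and it is their Corollary 6.1.

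Their proof passes through an auxiliary quantity, the limiting diameter of information. They extend a vector in one kernel of the information to a Lipschitz curve through the neighboring kernels (Lemma 4.4). This shows that a small cardinality makes the diameter positive (Theorem 6.1). A contraction in the solution space then shows that a positive diameter excludes every iteration (Lemma 5.1 and Theorem 5.1).

We proceed as follows. Let $\alpha$ be the solution for $f$, and let $h$ be a direction which the information at $\alpha$ cannot detect. Move $f$ slightly along $h$, and add $n$ corrections chosen so that the new element and $f$ have the same information *at the solution of the new element*. An iteration for $f$ started there never moves, so that solution is $\alpha$. But the information at $\alpha$ reads off the corrections, so they are all zero. Hence moving along $h$ did not change the solution, and the index bound follows.

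Several ingredients are old. The obstruction by a false stationary point is Lemma 5.1 of TW, who point to similar arguments in Kung and Traub [76] and Woźniakowski [76]. The passage from small to large perturbations by continuity also occurs in TW. Our fixed point map is the usual one from proofs of the implicit function theorem; for the use of Brouwer's theorem in that setting see Halkin [74]. What we add is the choice of equation, whose solution turns out to be zero.

Our comparison is with the 1978 report. Its material reappeared in Traub and Woźniakowski [80], whose text we have not compared, and we know of no different proof. Wasilkowski [80] and Colbrook [26] give related limitations on stationary iterations, concerning global convergence and maximal order respectively.

The contents are as follows.

**Section 2.** We recall the model, its assumptions, and the index.

**Section 3.** We prove the index bound (Theorem 3.1 and Corollary 3.1). The only theorem quoted is the contraction principle in a finite-dimensional ball.

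**Section 4.** We weaken the Lipschitz conditions to continuity (Theorem 4.1).

**Section 5.** We compare the two proofs.

**Appendix A.** For completeness we prove the two intermediate theorems of TW on the limiting diameter. They are not used elsewhere.

## 2. ITERATIVE ALGORITHMS AND THE INDEX

Let $\mathfrak F_1$ be a normed space over $\mathbb K=\mathbb R$ or $\mathbb C$, and let $\mathfrak F_0\subset\mathfrak F_1$ be open. For each $f\in\mathfrak F_0$ fix $\delta(f)>0$ such that $f+h\in\mathfrak F_0$ whenever $\|h\|\le\delta(f)$. A *problem* is a map $S:\mathfrak F_0\to\mathfrak F_2$ into a normed space.

Let $S(\mathfrak F_0)\subset X\subset\mathfrak F_2$. A *linear information operator* is a map $\mathfrak N(f,x)$ on $\mathfrak F_1\times X$ which is linear in $f$. Its *cardinality* $\operatorname{card}(\mathfrak N)$ is the codimension of $\ker\mathfrak N(\cdot,x)$, taken to be independent of $x$. As in TW, codimensions lie in $\{0,1,\dots,+\infty\}$.

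We use two assumptions.

**(A)** $S$ is Lipschitz in a neighborhood of each $f\in\mathfrak F_0$.

**(B)** $n=\operatorname{card}(\mathfrak N)$ is finite, and there is a map $L=(L_1,\dots,L_n):\mathfrak F_1\times X\to\mathbb K^n$ with the following properties. For each $x$, the $L_j(\cdot,x)$ are linearly independent linear functionals and $\ker L(\cdot,x)=\ker\mathfrak N(\cdot,x)$. For each $h$, the function $L(h,\cdot)$ is Lipschitz near each $\alpha\in S(\mathfrak F_0)$.

Assumption (A) is (5.4) of TW, and (B) is their condition $\mathfrak N\in\mathrm{Lip}(0)$ for finite cardinality. The functionals need not be bounded. TW also require $\mathfrak F_2$ to be complete and $S(\mathfrak F_0)$ to be open; we need these conditions only in Appendix A.

**Definition 2.1**

A map $\varphi$ is an *iterative algorithm* iff for each $f\in\mathfrak F_0$, with $\alpha=S(f)$,

$$\varphi(\alpha,\mathfrak N(f,\alpha))=\alpha, \tag{2.1}$$

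and there is $\Gamma(f)>0$ such that the sequence $x_{i+1}=\varphi(x_i,\mathfrak N(f,x_i))$ is defined and satisfies

$$x_i\to\alpha\quad\text{whenever } x_0\in X,\ \|x_0-\alpha\|\le\Gamma(f). \tag{2.2}$$

The class of these algorithms is denoted by $IT(\mathfrak N,S)$. ■

No regularity is required of $\varphi$ or of $\Gamma$.

**Definition 2.2**

For $\alpha\in S(\mathfrak F_0)$, let $G(\alpha)$ be the set of $h\in\mathfrak F_1$ such that

$$S(f+ch)=\alpha\quad\text{whenever } S(f)=\alpha,\ c\in\mathbb K,\ \|ch\|<\delta(f).$$

The *index* of $S$ is

$$\operatorname{index}(S)=\sup_{\alpha\in S(\mathfrak F_0)}\ \min\{\operatorname{codim}A:\ A\subset G(\alpha)\text{ is a linear subspace}\}.\qquad ■$$

## 3. THE INDEX BOUND

**Theorem 3.1**

Suppose that (A) and (B) hold and that $IT(\mathfrak N,S)$ is nonempty. Then

$$\ker\mathfrak N(\cdot,\alpha)\subset G(\alpha)\qquad\text{for every }\alpha\in S(\mathfrak F_0).\qquad ■$$

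**Proof**

Let $\varphi\in IT(\mathfrak N,S)$, $S(f)=\alpha$ and $h\in\ker\mathfrak N(\cdot,\alpha)$. We first show that $S(f+th)=\alpha$ for all small $t\in\mathbb K$.

Put $g_0=h$ and choose $g_1,\dots,g_n$ with $L_j(g_i,\alpha)=\delta_{ij}$. For $y$ in the closed unit ball $B$ of $\mathbb K^n$ with the $\ell^1$ norm, put $g(y)=g_0+\sum_{i=1}^n y_ig_i$, so that

$$L(g(y),\alpha)=y. \tag{3.1}$$

For small $t$ define

$$x(y)=S(f+t\,g(y)),\qquad T(y)=y-L(g(y),x(y)).$$

By (3.1),

$$T(y)=a_0(y)+\sum_{i=1}^n y_i\,a_i(y),\qquad a_i(y)=L(g_i,\alpha)-L(g_i,x(y)).$$

By (A), the map $y\mapsto x(y)-\alpha$ has supremum norm and Lipschitz constant $O(|t|)$ on $B$. By (B) the same is true of each $a_i$, and hence of $T$. For small $t$, therefore, $\|x(y)-\alpha\|\le\Gamma(f)$ on $B$ and $T$ is a contraction of $B$ into itself. Let $y$ be its fixed point, and write $u=f+t\,g(y)$ and $x=S(u)$. Then

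$$L(g(y),x)=0. \tag{3.2}$$

Thus $\mathfrak N(f,x)=\mathfrak N(u,x)$, and (2.1) applied to $u$ gives

$$\varphi(x,\mathfrak N(f,x))=\varphi(x,\mathfrak N(u,x))=x. \tag{3.3}$$

The iteration for $f$ started at $x$ is constant, so $x=\alpha$ by (2.2). Now (3.1) and (3.2) give $y=0$. Hence $S(f+th)=S(u)=\alpha$, as claimed.

Finally, consider the connected set $D=\{c\in\mathbb K:\|ch\|<\delta(f)\}$. The subset on which $S(f+ch)=\alpha$ contains $0$ and is closed in $D$ by continuity. It is open by the claim, applied to $f+ch$ in place of $f$. It is therefore all of $D$. Since $f$ was any element with $S(f)=\alpha$, we have $h\in G(\alpha)$. ■

Each kernel in Theorem 3.1 is a linear subspace of codimension $n$, so Definition 2.2 gives $\operatorname{index}(S)\le n$. The inequality $\operatorname{card}(\mathfrak N)<\operatorname{index}(S)$ already forces the cardinality to be finite. We have therefore proved Corollary 6.1 of TW in full.

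**Corollary 3.1**

Let $S$ satisfy (A). If $\mathfrak N$ is a linear information operator in $\mathrm{Lip}(0)$ and $\operatorname{card}(\mathfrak N)<\operatorname{index}(S)$, then $IT(\mathfrak N,S)=\emptyset$. In particular, if $\operatorname{index}(S)=+\infty$, no such operator of finite cardinality admits an iterative algorithm. ■

## 4. EXTENSION TO CONTINUOUS PROBLEMS AND INFORMATION

The Lipschitz conditions served only to make $T$ a contraction. We may instead use Brouwer's theorem: a continuous map of a closed ball of a finite-dimensional normed space into itself has a fixed point.

**Theorem 4.1**

Suppose that (A) and (B) hold with "Lipschitz" replaced by "continuous". If $IT(\mathfrak N,S)$ is nonempty, then $\ker\mathfrak N(\cdot,\alpha)\subset G(\alpha)$ for every $\alpha\in S(\mathfrak F_0)$, and $\operatorname{index}(S)\le\operatorname{card}(\mathfrak N)$. ■

**Proof**

Use the notation of Section 3. Since $g(B)$ is bounded, $x(y)\to\alpha$ uniformly on $B$ as $t\to0$. Hence each $a_i$, and so $T$, tends to zero uniformly. For small $t$, the map $T$ is continuous and sends $B$ into itself, so it has a fixed point. From (3.2) onward the proof is unchanged. ■

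**Example 4.1**

Let $\mathfrak F_0=\mathfrak F_1=C[0,1]$ and $S(f)=\int_0^1|f(s)|^{1/2}\,ds$. This problem is continuous but is not Lipschitz near $0$. Since $S(f)=0$ only for $f=0$, we have $G(0)=\{0\}$ and $\operatorname{index}(S)=+\infty$. By Theorem 4.1, no information satisfying the continuous form of (B) admits an iterative algorithm. ■

## 5. COMPARISON OF THE TWO PROOFS

The differences are collected in Figure 1.

| | TW | Section 3 |
|---|---|---|
| Intermediate notions | limiting diameter, classes $V(f)$ and $W$ | none |
| Intermediate results | Lemmas 4.4, 5.1 and Theorems 5.1, 6.1 | none |
| Dual vectors | Lipschitz functions of $x$ | $n$ fixed vectors |
| Perturbation | lies in the kernel at every nearby $x$ | lies in the kernel at one point |
| Fixed point | in the Banach space $\mathfrak F_2$ | in the unit ball of $\mathbb K^n$ |

Figure 1

The saving comes from (3.2). An iteration is stopped by agreement of the information at a single point, so the kernels need not be followed as $x$ varies. Equation (3.1) then removes the correction which produced that agreement.

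Like Corollary 6.1 of TW, our results give a necessary condition for one-point iterations without memory. We make no claim about sufficiency, multipoint information, or memory.

## APPENDIX A

We prove Theorems 6.1 and 5.1 of TW. Assume (A), let $\mathfrak F_2$ be complete, and let $X=S(\mathfrak F_0)$ be open.

For $\alpha=S(f)$, let $V(f)$ consist of the Lipschitz maps $\tilde f$, defined near $\alpha$, with $\|\tilde f(x)-f\|<\delta(f)$ and $\mathfrak N(\tilde f(x),x)=\mathfrak N(f,x)$. The *limiting diameter* is

$$d(\mathfrak N,S)=\sup_{f\in\mathfrak F_0}\ \sup_{\tilde f_1,\tilde f_2\in V(f)}\ \limsup_{x\to S(f)}\|S(\tilde f_1(x))-S(\tilde f_2(x))\|.$$

The constant map $f$ lies in $V(f)$. By continuity, $d(\mathfrak N,S)=0$ iff $S(\tilde f(S(f)))=S(f)$ for all $f$ and all $\tilde f\in V(f)$.

**Theorem A.1**

Under the assumptions of this appendix:

(i) if (B) holds and $n<\operatorname{index}(S)$, then $d(\mathfrak N,S)>0$;

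(ii) if $\mathfrak N$ is linear, of any cardinality, and $d(\mathfrak N,S)>0$, then $IT(\mathfrak N,S)=\emptyset$. ■

**Proof**

(i) Some $\ker\mathfrak N(\cdot,\alpha)$ contains a vector $g_0\notin G(\alpha)$. Choose $f$ and $c$ with $S(f)=\alpha$, $\|cg_0\|<\delta(f)$ and $S(f+cg_0)\ne\alpha$. With $g_1,\dots,g_n$ as in Section 3, define, by expansion along the first row,

$$h(x)=\det\begin{pmatrix}g_0&\cdots&g_n\\ L_1(g_0,x)&\cdots&L_1(g_n,x)\\ \vdots&&\vdots\\ L_n(g_0,x)&\cdots&L_n(g_n,x)\end{pmatrix}.$$

This map is Lipschitz near $\alpha$, and $h(\alpha)=g_0$. Also $L_j(h(x),x)=0$, since it is a determinant with two equal rows. Hence $\tilde f(x)=f+c\,h(x)$ belongs to $V(f)$ and $S(\tilde f(\alpha))\ne\alpha$.

(ii) This is the argument of TW in condensed form. Suppose that an iterative algorithm exists. Let $S(f)=\alpha$, $\tilde f\in V(f)$, $h(x)=\tilde f(x)-f$, and $f_c=f+c\,h(\alpha)$ for $c\in[0,1]$.

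Suppose $S(f_c)=\alpha$. Fix a closed ball about $\alpha$, of radius at most $\Gamma(f_c)$, on which $h$ is Lipschitz. For small $t$, the map $x\mapsto S(f_c+t\,h(x))$ is a contraction of this ball into itself. At its fixed point $x$, the elements $f_c$ and $f_c+t\,h(x)$ have the same information. As in (3.3), $x=\alpha$, so $S(f_c+t\,h(\alpha))=\alpha$.

The set $\{c\in[0,1]:S(f_c)=\alpha\}$ is thus open in $[0,1]$. It is closed and contains $0$, so it contains $1$. Hence $S(\tilde f(\alpha))=\alpha$, and $d(\mathfrak N,S)=0$. ■
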